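# Subspace Learning During Population-Loss Plateaus: Odd Links, Narrow Networks and Constant Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar (2026a) proved that a two-layer ReLU network can recover a rank-$r$ teacher subspace of $\mathbb R^d$ while its population loss stays flat. That theorem treats positive mixtures of Gaussian-damped cubics. It needs at least $r^{r-1}$ neurons, a step of size $e^{-\Omega(d^2)}$, and exponentially many updates. For the same network, initialization law, algorithm and diagnostics, we show that $O(r\log r)$ neurons, a constant step and $O(\sqrt r\,d^{3/2})$ updates suffice, once $d$ exceeds a polynomial in the width. In this regime the width and the power of $d$ are optimal.

The result extends to every odd link in $H^1(\gamma)$ with no linear Hermite component, of any information exponent. For a general link, the subspace conclusion excludes a bounded number of intervals of widths. For mixture links and odd Hermite polynomials no width is excluded, and any fixed ratio of teacher coefficients is allowed at polynomial width. The proof rests on a heat equation in the trained bias, which makes every misaligned critical point with positive correlation unstable.

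## 1 Introduction

A network can find the directions on which its target depends long before its loss shows any progress. Kumar (2026a, Theorem 4.1) made this precise for simultaneous population gradient descent (GD) on ReLU and leaky-ReLU networks. During a loss plateau, the leading eigenspace of the average gradient outer product (AGOP) captures every teacher direction, and a bounded refit of the features improves. The trained loss falls later.

That proof follows a few exceptionally well-initialized neurons, using closed formulas for one family of links. The paper names broader Hermite mixtures, sharper parameter costs and persistence after acquisition as open problems. We ask: does the phenomenon occur for *typical* neurons, at an *ordinary* step size, and for links with no special formula?

**Informal Theorem 4.1.** *Consider an additive teacher with equal coefficients and an odd link whose first Hermite degree is $k\ge3$. In high dimension, constant-step GD from small initialization improves the refit within $O(\sqrt r\,d^{k/2})$ updates, using $O(r\log r)$ neurons, while the loss stays near one. At the same time the AGOP recovers every teacher direction with exponentially small error. This last claim holds at all these widths under a one-dimensional condition on the link, and outside boundedly many intervals of widths otherwise. The trained loss decreases afterwards.*

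For the teachers of the earlier main theorem, at fixed confidence, the comparison is as follows. The signal $K_*$ is defined in Section 3.

| | Kumar (2026a) | This paper |
|---|---|---|
| Width | at least $r^{r-1}$ | $O(r\log r)$, optimal |
| Step $h$ | $e^{-\Omega(d^2)}$ | constant |
| Updates to recovery | $e^{\Omega(d^2)}$ | $O(\sqrt r\,d^{3/2})$, optimal in $d$ |
| Initialization, $\log(1/s)$ | $\Omega(d^2)$ | $O(\sqrt r\,d^{3/2})$ |
| Recovery is guaranteed | at one checkpoint $N$ | from $N$ to as far as $d^{\Omega(1)}N$ |
| Refit gain | $>0.399$ | $>0.399$ |
| Later loss gain | $K_*^2/32768$ | $K_*^2/18$ |

The price is a larger polynomial lower bound on $d$, and constants that are not explicit.

The main obstacle for a general link is that a neuron may stop at partial alignment. The bias removes this obstacle. The part of a weight orthogonal to the teacher axis acts as Gaussian noise added to the bias, so the neuron's correlation with the teacher solves a heat equation. At a partially aligned critical point, this equation forces an unstable direction unless the bias is zero. For an odd link, zero bias gives zero correlation.

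## 2 Related work

**Feature changes before loss reduction.** Early alignment from small initialization was studied by Maennel et al. (2018), Atanasov et al. (2022), and Boursier and Flammarion (2025). The closest result is Kumar (2026a). We use its model, its four-part formulation, and four auxiliary facts restated in Appendix A. Our passage from test functions to an AGOP eigengap also follows that paper. Kumar (2026b) proves a related separation for polar updates in a mean-field limit.

**Additive Gaussian teachers.** Şimşek et al. (2025) obtain coverage with order $r\log r$ neurons for correlation-loss flow. They assume that the Hermite coefficients of the link and the activation agree in sign. Selection of the largest initial overlap also drives the analyses of Oko et al. (2024), Ren and Lee (2024), and Ren et al. (2025). Appendix C adapts this known mechanism to a trained head and bias. Ren et al. (2025) and Zhou et al. (2026) reach small loss from finite samples when teacher and student share their activation. Here the student is piecewise linear, and the Hermite signs of the link are arbitrary.

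**Search times and saddles.** The role of the first Hermite degree was identified by Ben Arous et al. (2021). Random initialization avoids strict saddles (Lee et al., 2016), although delays can multiply along a chain of them (Du et al., 2017). We use the two-trajectory argument of Jin et al. (2017) to show that the set of delayed states is thin. In place of their added noise, we bound the density inherited from initialization.

**AGOP.** Radhakrishnan et al. (2024) connect the AGOP with feature learning. Zhu et al. (2026) show that the AGOP of a kernel predictor can recover a subspace before prediction is accurate.

## 3 Population training and diagnostics

Let $X\sim N(0,I_d)$, and let $U=(u_1,\dots,u_r)$ have orthonormal columns. Write $Z,Z'$ for independent standard normals, $\gamma$ for their law and $\varphi$ for their density. The $h_l$ are the orthonormal Hermite polynomials. Function norms are Gaussian, with $\|g\|_{H^1}^2=\|g\|_2^2+\|\nabla g\|_2^2$.

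**Network and optimization.** Fix $0\le\alpha<1$, and put $J=1-\alpha$ and $\sigma(t)=\alpha t+Jt_+$. Set
$$
f_n(x)=\frac1m\sum_{j=1}^mA_{j,n}\,\sigma(W_{j,n}^Tx+B_{j,n}),\qquad L_n=\|y-f_n\|_2^2 .
$$
All parameters start as independent $N(0,s^2/d)$ variables. They are updated together by $\Theta_{n+1}=\Theta_n-\frac{mh}2\nabla L_n$.

**AGOP.** Let $\mathsf G_n=\mathbb E[\nabla f_n\nabla f_n^T]$. We say that $P_n$ *exists* if $\lambda_r(\mathsf G_n)>\lambda_{r+1}(\mathsf G_n)$, and then $P_n$ is the leading rank-$r$ projector. Put
$$
A_{\min,n}=\lambda_{\min}(U^TP_nU),\qquad A_{{\rm mean},n}=r^{-1}\operatorname{tr}(U^TP_nU).
$$

**Refit.** With $\phi_{j,n}=\sigma(W_{j,n}^TX+B_{j,n})/\|(W_{j,n},B_{j,n})\|$, define
$$
\mathcal R(n)=\inf\Big\{\big\|y-\textstyle\sum_jv_j\phi_{j,n}\big\|_2^2:\ \|v\|_2\le32/J,\ \|v\|_1\le64\sqrt r/J\Big\}.
$$
All of these definitions are those of Kumar (2026a).

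**Teachers.** A link $g\in H^1(\gamma)$ is *admissible* if it is odd, $\|g\|_2=1$ and $\mathbb E[Zg(Z)]=0$. Its first nonzero Hermite degree $k$ is odd and at least three. We consider
$$
y(x)=\frac1{\|a\|}\sum_{i=1}^ra_i\,g(u_i^Tx),\qquad \frac1\kappa\le\min_ia_i\le\max_ia_i=1 .
$$
Negative coefficients can be absorbed into the axes. The *mixture links* of the earlier theorem are the unit-norm multiples of
$$
\int v^{-7/2}(t^3-3vt)\,e^{-(1/v-1)t^2/2}\,d\mu(v),
$$
where $\mu$ is a probability measure on $[1/3,1]$. They are admissible with $k=3$.

**Peaks.** Let $F(z)=\mathbb E[g(Z)\sigma(Z+z)]$, and define
$$
\lambda_\parallel(z)=\frac{|F(z)|}{\sqrt{1+z^2}},\qquad \lambda_\perp(z)=\operatorname{sign}(F(z))\,F''(z)\sqrt{1+z^2}.
$$
A *peak* is a critical point $z>0$ of $\lambda_\parallel$ with $F(z)\ne0$ and $\lambda_\perp(z)<\lambda_\parallel(z)$. For an aligned neuron with bias ratio $z$, these are the growth rates of its norm and of its off-axis part. One version of the theorem uses the condition
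$$
\kappa\,\big(\lambda_\parallel(z)+\lambda_\perp(z)\big)<2\lambda_\parallel(z')\quad\text{for all peaks }z,z'. \tag{S}
$$
For a mixture link, the signal of Kumar (2026a) is $K_*=\max_z\lambda_\parallel(z)/(2\sqrt r)$.

**Lemma 3.1.** *Condition (S) holds for every $\kappa$ if $g$ is a mixture link or $g=h_k$ with odd $k\ge3$. It holds for $\kappa=1$ if $g$ is admissible and changes sign exactly once on $(0,\infty)$.*

The last class includes $\tanh$ and $\sin$, after removal of their linear parts and normalization. The proof is in Appendix B.

## 4 Subspace acquisition for odd links

**Parameter scope.** Measure time by $T_n=nh/\|a\|$. For $r\ge1$ and $0<\delta<1/2$, the complete list of conditions is
$$
\begin{gathered}
m\ge Kr^{\kappa^2}\log(r/\delta),\qquad d\ge(Km/\delta)^{40k},\qquad 0<h\le c,\\
Kd^{k/2}\le T_N\le T_{N_c}\le d^{k/2+1/(40k)},\qquad 0<s\le e^{-KhN_c}.
\end{gathered}\tag{1}
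$$
In particular, one may take $h=c$ and $N=N_c=O(\sqrt r\,d^{k/2})$.

**Theorem 4.1 (Plateau subspace learning for odd links).** *Fix an admissible link $g$, a slope $\alpha$ and $\kappa\ge1$. There are $c,K>0$, depending only on these, such that under (1) the following hold together with probability at least $1-\delta$.*

1. ***Loss plateau.*** *$|L_n-1|\le s$ for all $n\le N_c$.*

2. ***Subspace recovery.*** *$P_0$ exists and $A_{\min,0}\le A_{{\rm mean},0}\le d^{-1/2}$. Moreover $P_n$ exists and*
$$
A_{\min,n}\ge1-\exp(-cd^{k/2})
$$
*in each of these cases:*
   - *(a) condition (S) holds or $r=1$, and $N\le n\le N_c$;*
   - *(b) $\kappa=1$, $n=N$ and $m\notin\mathcal W$.*

   *Here $\mathcal W$ is a union of at most $K$ open intervals, each with endpoint ratio $(8r/\delta)\log(8r/\delta)$. It is determined by $(g,\alpha,r,d,h,N,\delta)$.*

3. ***Refit improvement.*** *$\mathcal R(0)\ge1-1/d$, and $\mathcal R(0)-\mathcal R(n)\ge c$ for $N\le n\le N_c$. For a mixture link this gain exceeds $0.399$.*

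4. ***Later loss decrease.*** *Some $N_2>N_c$ with $h(N_2-N_c)\le K\sqrt r\log(1/s)$ satisfies*
$$
L_{N_2}\le1-2G,\qquad L_n-L_{N_2}\ge G\quad(n\le N_c),
$$
*where $G=c/r$. For a mixture link with $\kappa=1$, one may take $G=K_*^2/18$.*

The number of intervals in $\mathcal W$ does not grow with $r$, $d$ or $1/\delta$. Hence, with equal coefficients and polynomially large $d$, *every* admissible link satisfies all four conclusions at some width polynomial in $r/\delta$.

**Proposition 4.2 (Necessary time and width).** *Let $\kappa=1$, and assume (1) with its first condition replaced by $m\ge r$.*

- *(a) With probability at least $1-\delta$, we have $\mathcal R(n)\ge1-1/d$ whenever $T_n\le c\,[d/(r+\log(m/\delta))]^{k/2}$.*
- *(b) If $m\le\frac12r\log r$, then with probability at least $1-\delta-r^{-1/4}$ we have $A_{\min,n}\le d^{-1/2}$ at every $n\le N_c$ for which $P_n$ exists.*

**Proof outline.**

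*1. The landscape.* Small initialization decouples the neurons (Appendix A). The heat equation shows that each critical point with positive correlation is a peak or is unstable, and that the unstable ones form a countable compact set (Appendix B).

*2. Selection of an axis.* Approximate conservation laws force a typical growing neuron to amplify only one teacher coordinate (Appendix C). No rare initial configuration is needed, which gives the small width.

*3. Alignment.* A neuron visits the unstable set boundedly often, and a volume estimate makes each visit short. It spends the remaining time near peaks, where it aligns exponentially fast (Appendix D). These arguments apply directly to the discrete update, so the step can be constant.

*4. The full network.* A matrix of test correlations rules out cancellation in the AGOP. It remains to compare the weakest teacher axis with the total off-axis error (Appendix E). Appendix F proves the lower bounds.

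## 5 Discussion

**Why widths are excluded.** A general link can have several peaks with very different growth rates. A peak reached with probability about $1/m$ may be occupied on some axes and not on others. The off-axis errors of its neurons could then outweigh a slower axis. The set $\mathcal W$ removes this coincidence, and (S) makes it harmless. We do not know whether some exclusion is necessary.

**Limits and next questions.** The earlier theorem has explicit constants, permits smaller $d$ and allows $m>d$. Its appendix also lets the mixture vary between axes. We do not cover those cases, and we have not optimized the exponent $40k$. Both theorems use population gradients and exponentially small initialization, and both give a later loss gain of order $1/r$. For links that are not odd, critical points with zero bias can have positive correlation, and a higher-order argument would be needed.

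## 6 Conclusion

Subspace learning on a plateau needs neither a special cubic link nor exponential width and running time. In high dimension it occurs for all odd links without a linear part, at polynomial width and constant step. For the previously studied teachers, the required width is of order $r\log r$ and the required time scales as $d^{3/2}$.

## References

- A. Atanasov, B. Bordelon, C. Pehlevan. Neural networks as kernel learners: The silent alignment effect. ICLR, 2022.
- G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR 22, 2021.
- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. JMLR 26, 2025.
- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412, 2017.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
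- A. Kumar. Awakening of the Buddha: Subspace learning during population-loss plateaus. arXiv:2609.39408, 2026a.
- A. Kumar. Can representation learning decouple from loss minimization? Polar updates have an answer. arXiv:2609.36240, 2026b.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.
- H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
- K. Oko, Y. Song, T. Suzuki, D. Wu. Learning sum of diverse features: Computational hardness and efficient gradient-based training for ridge combinations. arXiv:2406.11828, 2024.
- A. Radhakrishnan, D. Beaglehole, P. Pandit, M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. Science 383, 2024.
- Y. Ren, J. Lee. Learning orthogonal multi-index models: A fine-grained information exponent analysis. arXiv:2410.09678, 2024.
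- Y. Ren, E. Nichani, D. Wu, J. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.
- B. Şimşek, A. Bendjeddou, D. Hsu. Learning Gaussian multi-index models with gradient flow: Time complexity and directional convergence. AISTATS, 2025.
- M. Zhou, W. Xu, S. Du, M. Fazel. Learning orthogonal multi-index models beyond small initialization: Incremental learning, competitive dynamics and symmetry. arXiv:2609.10879, 2026.
- L. Zhu, D. Davis, D. Drusvyatskiy, M. Fazel. Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082, 2026.

## A Quoted facts and reduction to free neurons

In the proofs, $c$, $K$ and implied constants depend only on $(g,\alpha,\kappa)$ and may change between lines. The constants in (1) are fixed last. Put
$$
R=d^{1/(40k)},\qquad \varepsilon_d=R^9d^{-1/2},\qquad D=d^{1/4},\qquad \bar h=h/\|a\|\le h .
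$$
By (1) we have $r\le m\le R$, and we may assume that $R$ is large and $h$ is small. The symbol $o(1)$ refers to $R\to\infty$. Each step takes time $\bar h$, and all statements concern the horizon $T_n\le Rd^{k/2}$. A superscript $+$ denotes the next iterate, and $\Delta$ the increment.

Write a neuron as $(A,W,B)=s\omega$, where $\omega=(q,\theta)$ and $\theta=(w,b)$. Call it *balanced* if $\theta\neq0$ and $|q|\le\|\theta\|$. Let $C_y(\theta)=\mathbb E[y\,\sigma(w^TX+b)]$.

We use four results of Kumar (2026a), identified by their labels there.

**(F1) Regularity** (HK6–7). For any $y\in H^1$, the function $C_y$ is positively homogeneous of degree one and $C^2$ on $\theta\ne0$. It satisfies $\|\nabla C_y\|\le\|y\|_2$ and $\|\theta\|\|\nabla^2C_y\|\le4\|y\|_{H^1}$.

**(F2) Initial AGOP** (IA1–5). If $r\le m$ and $r<d$, then $P_0$ exists almost surely and $\mathbb EA_{{\rm mean},0}=r/d$.

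**(F3) Mixture links** (BM16, BM23, SB2, MP19). Here $F(z)$ is a nonzero multiple of $z\int v^{-3/2}e^{-z^2/(2v)}d\mu(v)$. The function $\lambda_\parallel$ has exactly one critical point $z_*>0$, and $z_*^2\le(\sqrt5-1)/2$. Suppose that for each $i$ and each of the four sign pairs, some neuron satisfies
$$
\big\|(W,B)/\|W\|-(\pm u_i,\pm z_*)\big\|\le\epsilon\le1/100 .
$$
Then $\mathcal R\le(\sqrt{3/5}+12\sqrt r\,\epsilon/J)^2$, for any teacher coefficients.

**(F4) Release** (Corollary N.3). Let $\|y\|_2=1$, $h\le[32(1+\|y\|_{H^1})]^{-1}$ and $0<\varsigma\le1/4$. Put $\mathcal E_n=\sum_j\|\omega_{j,n}\|^2$. Suppose that $s^2\mathcal E_n\le m\varsigma^2/2$ for $n\le M$. Suppose also that at step $M$ all neurons are balanced and $\sum_jq_jC_y(\theta_j)\ge2\varsigma\mathcal E_M$. Then some $N_2>M$ has
$$
L_{N_2}\le1-\varsigma^2,\qquad h(N_2-M)\le h+\varsigma^{-1}\log\frac{\varsigma m}{s^2\mathcal E_M}.
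$$

Define
$$
C_i(\theta)=\mathbb E[g(u_i^TX)\sigma(w^TX+b)],\qquad C=\sum_ia_iC_i=\|a\|C_y,\qquad H=qC .
$$
A *free neuron* follows $\omega^+=\omega+\bar h\nabla H(\omega)$. Free neurons with independent initial values are independent.

**Lemma A.1.** *The free update maps the balanced set injectively into itself, and $\bar h\|\nabla^2H\|\le Kh\le1/2$ there. Suppose all neurons start balanced with $\|\omega\|\le3$. Then for $n\le N_c$ the trained neurons are balanced, $\|\omega_{j,n}\|\le3e^{2hn}$ and $\|f_n\|_2\le s/3$. Each trained $\omega_{j,n}$ is within $s$ of the free neuron with the same initial value.*

*Proof.* Both updates have the form $q^+=q+h\theta^Tv$, $\theta^+=\theta+hqv$. For a free neuron, $v=\nabla C_y(\theta)$. For a trained neuron one subtracts $\mathbb E[f_n\sigma'(w^TX+b)(X,1)]$, whose norm is at most $\|f_n\|_2$. At a balanced state with $\|v\|\le2$,
$$
\|\theta^+\|^2-(q^+)^2\ge(1-h^2\|v\|^2)(\|\theta\|^2-q^2),\qquad \|\Delta\omega\|\le2h\|\omega\| .
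$$
Since $\|f_n\|_2\le\frac12s^2\max_j\|\omega_{j,n}\|^2$, induction gives balance and the stated norm bounds.

The gradient $\nabla C_y$ is homogeneous of degree zero, and $\|y\|_{H^1}=\|g\|_{H^1}$. So (F1) gives $\|\theta\|\,\|\nabla C_y(\theta)-\nabla C_y(\theta')\|\le K\|\theta-\theta'\|$. Hence $\bar h\nabla H$ is $Kh$-Lipschitz on the balanced set, which proves injectivity. The Hessian bound also follows from (F1).

The distance $e_n$ between a trained neuron and its free copy obeys $e_{n+1}\le(1+Kh)e_n+Khs^2e^{6hn}$. Thus $e_n\le s^2e^{KhN_c}$, which is at most $s$ when the constant in (1) is large. ∎

## B The landscape of a biased neuron

Define the one-axis kernel
$$
\mathcal C(x,\tau,b)=\mathbb E[g(Z)\,\sigma(xZ+\tau Z'+b)] .
$$
By (F1) it is $1$-Lipschitz, and $C^2$ away from the origin. It is even in $\tau$ and odd in $x$. Since $\sigma(t)-\sigma(-t)$ is linear and $g$ is orthogonal to affine functions, $\mathcal C$ is unchanged when all its arguments change sign. It is therefore odd in $b$. These symmetries and Gaussian integration by parts give
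$$
|\mathcal C|\le\min\{|x|,|b|\},\qquad \mathcal C_\tau=\tau\,\mathcal C_{bb}. \tag{B1}
$$

For $\tau>0$ the kernel is smooth, and
$$
\partial_x^l\mathcal C(0,\tau,b)=\mathbb E[g(Z)Z^l]\ \partial_b^l\,\mathbb E\sigma(\tau Z'+b).
$$
This vanishes for $l<k$. By Taylor's formula and parity,
$$
\mathcal C\big(x,\sqrt{\rho^2-x^2},b\big)=b\,x^k\,\psi(x,\rho,b)\qquad(|x|<\rho), \tag{B2}
$$
where $\psi$ is smooth and even in both $x$ and $b$. Because $k-1$ is even,
$$
\psi_0:=\psi(0,1,0)=J\varphi^{(k-1)}(0)\,\mathbb E[g(Z)Z^k]/k!\ne0 .
$$
Replacing $(g,U)$ by $(-g,-U)$ leaves the teacher and the peaks unchanged, so we assume $\psi_0>0$.

For a neuron put $x=U^Tw$, $\rho=\|w\|$ and $\tau=\|w-Ux\|$. Then $C_l$ is (B2) evaluated at $x_l$. By (B1), the free update multiplies $w-Ux$ by $\Lambda=1+\bar hqC_{bb}$, and
$$
\tau^+=\Lambda\tau,\qquad x_l^+=\Lambda x_l+\bar hqa_l\,\partial_x(bx^k\psi)(x_l,\rho,b). \tag{B3}
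$$
On balanced states, $|\Lambda-1|\le Kh$. We can thus regard a free neuron as a point $\omega=(q,x,\tau,b)\in\mathbb R^{r+3}$. Its update commutes with changing the signs of any two of $q$, $b$ and the vector $x$.

For $c_1>0$, consider
$$
\Omega=\{(x,\tau,b)\in S^2:\ x,b>0,\ \tau\ge0,\ \mathcal C\ge c_1\},
$$
which is compact by (B1). Split the critical points of $\mathcal C|_{S^2}$ lying in $\Omega$ into two sets: $\mathcal P$, where $\mathcal C_{bb}<\mathcal C$, and $\mathcal B$, where $\mathcal C_{bb}\ge\mathcal C$.

**Lemma B.1 (Aligned or unstable).**

- *(a) Every point of $\mathcal P$ has $\tau=0$. Its ratio $z=b/x$ is a peak, with $\mathcal C=\lambda_\parallel(z)$ and $\mathcal C_{bb}=\lambda_\perp(z)$.*
- *(b) At each $p\in\mathcal B$ there is $v\perp p$ with $v^T\nabla^2\mathcal C(p)v>\mathcal C(p)\|v\|^2$. If $p$ lies on the circle $\{\tau=0\}$, it is a nondegenerate local minimum along that circle.*
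- *(c) Both sets are compact, and $\mathcal B$ is countable.*

*Proof.* At a critical point, $\nabla\mathcal C(p)=\mathcal C(p)p$. The spherical Hessian is $\nabla^2\mathcal C(p)-\mathcal C(p)I$ on $p^\perp$.

If $\tau>0$, then (B1) gives $\mathcal C_{bb}=\mathcal C$. Together with $\mathcal C(x,0,b)=xF(b/x)$, this proves (a).

For (b), take $v=(0,0,1)-bp$. Homogeneity gives $\nabla^2\mathcal C(p)p=0$, so
$$
v^T\nabla^2\mathcal C(p)v=\mathcal C_{bb}\ge\mathcal C>(1-b^2)\,\mathcal C=\mathcal C\|v\|^2 .
$$
If $\tau=0$, this $v$ is tangent to the circle.

The set $\mathcal B$ is closed. By (b), its points on the circle are isolated among the critical points on the circle. So there are finitely many of them, and $\mathcal P$ is closed.

It remains to show that the points of $\mathcal B$ with $\tau>0$ are isolated. In the coordinates $u=\tau^2/x^2$ and $z=b/x$, the function $\mathcal C|_{S^2}$ becomes
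$$
\Gamma(u,z)=\frac{\mathbb EF(z+\sqrt u\,Z)}{\sqrt{1+u+z^2}} .
$$
Since $F$ is bounded, $\Gamma$ is real-analytic for $u>0$. The computation in (b) shows that $\Gamma_{zz}>0$ on $\mathcal B$.

Suppose that some point of $\mathcal B$ with $u>0$ is a non-isolated critical point. By compactness, choose such a point with $u$ maximal. Near it, $\{\Gamma_z=0\}$ is an analytic graph $z=z(u)$. The analytic function $\Gamma_u(u,z(u))$ has accumulating zeros, so it vanishes identically. The whole graph then consists of critical points at the same level, including some with larger $u$. This contradicts maximality. ∎

By (b), every maximizer of $\mathcal C$ on $\Omega$ belongs to $\mathcal P$.

**Proof of Lemma 3.1.** At a peak, $(1+z^2)F'=zF$ and $\lambda_\perp/\lambda_\parallel=(1+z^2)F''/F$.

For a mixture link, (F3) shows that $F''/F$ is a weighted mean of $(z^2/v-3)/v$ over $v\in[1/3,1]$. At $z_*$ we have $z_*^2/v<2$, so $F''/F<-1$. For $g=h_k$, the function $F$ is a multiple of $\varphi^{(k-2)}$, so $F''+zF'+(k-1)F=0$. At a peak this gives $F''/F\le1-k$. In both cases $\lambda_\parallel+\lambda_\perp<0$, and (S) follows for every $\kappa$.

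Now suppose that $g$ changes sign once, at $z_0$. We have $F''=-Jg\varphi$, $F(0)=0$, and $F,F'\to0$ at infinity. After a change of sign, $F$ is concave on $[0,z_0]$ and convex beyond. Hence $F'\le0\le F$ beyond $z_0$, and $F>0$ on $(0,z_0)$. All peaks therefore lie in $(0,z_0)$. At any zero there, the function $(1+z^2)F'-zF$ has derivative $(1+z^2)F''-F/(1+z^2)<0$. So there is at most one peak, and (S) reduces to $\lambda_\perp<\lambda_\parallel$. ∎

## C Selection of one teacher axis

Write the initial free neuron as
$$
(q,b,x)=d^{-1/2}(Y_q,Y_b,Y_1,\dots,Y_r),\qquad \tau=d^{-1/2}/\iota .
$$
The $Y$'s are standard normal and $\iota^{-2}\sim\chi^2_{d-r}$, all independent. Call the neuron *regular* if
$$
\tfrac12\le\iota\sqrt d\le2,\qquad 0<|Y_\bullet|\le R,\qquad \big|Y_i^{2-k}/a_i-Y_l^{2-k}/a_l\big|\ge R^{-k-2}\quad(i\ne l).
$$
On each half of $[-R,R]\setminus\{0\}$, the map $Y\mapsto Y^{2-k}/a_i$ is monotone with slope at least $R^{1-k}$ in modulus. So each pair condition costs probability $O(R^{-3})$, and a neuron is regular with probability at least $1-K/R$. A regular neuron starts balanced, with $\|\omega\|\le3$.

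Put $(\tilde q,\tilde b,\xi)=(q,b,x)/\tau$ and $\zeta=\|(\tilde q,\tilde b,\xi)\|$. The neuron *escapes* at the first step with $\zeta>\epsilon_0$, where $\epsilon_0$ is a small constant.

**Lemma C.1.** *A regular free neuron has the following properties.*

- *(a) Up to and including escape, $\tau\asymp1$, and at most one index $i$ ever has $|\xi_i|>\varepsilon_d/2$. We call this index its axis.*
- *(b) At escape, $qbx_i>0$, $\|\theta\|\le2\tau$ and $qC\ge c$. The sum of $\bar h\|\nabla^2H\|$ over earlier steps is at most $KR^{8k+2}$.*

*Call $(i,\operatorname{sign}x_i,\operatorname{sign}b)$ at escape the label.*

- *(c) There are $4r$ disjoint events, one for each label, each of probability at least $cr^{-\kappa^2}$. On each of them, a regular neuron escapes with that label by time $K_0d^{k/2}$, for a constant $K_0$.*

*Proof.* Put
$$
Q=\sum_la_l\xi_l^k,\qquad \chi=\bar h\psi_0\tilde q\tilde b,\qquad \nu_l=\xi_l^{2-k}/a_l .
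$$
By homogeneity we may compute at $\tau=1$. For $\zeta\le2\epsilon_0$, parity in (B2) gives $\psi=\psi_0+O(\zeta^2)$ and $C_{bb}=O(|\tilde b|\zeta^k)$. Hence
$$
\begin{gathered}
C/\tau=\psi_0\tilde b\,(Q+O(\zeta^{k+2})),\qquad \Delta\log\tau=O(\bar h\zeta^{k+2}),\\
\Delta\tilde q=\bar h\psi_0\tilde b\,(Q+O(\zeta^{k+2})),\qquad \Delta\tilde b=\bar h\psi_0\tilde q\,(Q+O(\zeta^{k+2})),\\
\Delta\xi_l=ka_l\chi\,\xi_l^{k-1}(1+O(\zeta^2)).
\end{gathered}\tag{C1}
$$
The constants do not depend on $r$, because $\sum_l|\xi_l|^k\le\zeta^k$. In particular no $\xi_l$ changes sign, and
$$
\begin{gathered}
\Delta(\tilde q^2),\ \Delta(\tilde b^2),\ \Delta(\|\xi\|^2/k)\ \text{ each equal }\ 2\chi Q+O(\bar h\zeta^{k+4}),\\
\Delta\nu_l=-k(k-2)\chi\,(1+O(\zeta^2)).
\end{gathered}\tag{C2}
$$

*First stage: until $\zeta$ exceeds $R^8\iota$.* The horizon is at most $KR\iota^{-k}$, and $\iota^2\le4R^{-40k}$. Sum the errors in (C2). Each difference $\nu_i-\nu_l$ moves by at most
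$$
KR^{33}\iota^{4-k}\le\tfrac12R^{-k-2}\iota^{2-k}.
$$
By regularity the $\nu_l$ keep their order, and at most one has modulus below $\frac14R^{-k-2}\iota^{2-k}$. Every other index has $|\xi_l|\le R^6\iota$, since $(k+2)/(k-2)\le5$.

Likewise, $\tilde q^2-\|\xi\|^2/k$ and $\tilde b^2-\|\xi\|^2/k$ move by at most $KR^{8k+33}\iota^4\le\iota^2$. They therefore stay below $2R^3\iota^2$ in modulus. The change in $\log\tau$ is $o(1)$.

Suppose the stage ends, and consider its last state, where $\zeta\ge R^8\iota/2$. By the preceding bounds, one index $i$ satisfies
$$
\tilde q^2,\ \tilde b^2,\ \xi_i^2/k=(1+o(1))\,\frac{\zeta^2}{k+2},\qquad Q=(1+o(1))\,a_i\xi_i^k .
$$
The next step increases $\zeta$, so (C2) forces $\chi Q>0$. By symmetry we may assume $\tilde q,\tilde b,\xi_i>0$.

*Second stage: from that state until escape.* We show by induction that
$$
\tilde q^2,\ \tilde b^2\in[\tfrac12,2]\cdot\xi_i^2/k,\qquad |\xi_l|\le2R^6\iota\quad(l\ne i),
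$$
and that $\tilde q,\tilde b,\xi_i$ increase. Under these bounds, each of $\Delta(\tilde q^2)$, $\Delta(\tilde b^2)$ and $\Delta(\xi_i^2/k)$ equals $2\chi a_i\xi_i^k(1+o(1)+O(\epsilon_0^2))$. This preserves the two ratios.

Also $|\Delta\nu_l|\le-2\Delta\nu_i$, and $\nu_i$ stays positive. So $\nu_l$ moves in total by at most $K(R^8\iota)^{2-k}$. Its starting modulus is at least $(R^6\iota)^{2-k}$, and the induction closes.

In this stage $\Delta\zeta\asymp\bar h\zeta^{k+1}$. The stage therefore lasts time at most $K(R^8\iota)^{-k}\le d^{k/2}$, and over it
$$
\sum\bar h\zeta^k\le K\log d,\qquad \sum\bar h\zeta^{k+2}\le K .
$$
This proves (a) and the first sentence of (b). Each $qC_l$ vanishes to order $k+2$ in $(q,b,x_l)$, so $\|\nabla^2H\|\le Kr\zeta^k$. Summing over both stages gives at most $Kr(R^{8k+1}+\log d)$, which completes (b).

*Early escape.* Define $t_r>1$ by $\Pr(Z>t_r)=1/(8r)$. For the label $(i,+,+)$, take the event
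$$
Y_q,Y_b\ge1,\qquad Y_i\ge\kappa t_r,\qquad \max_{l\ne i}Y_l<t_r,\qquad \sum_{l\ne i}a_lY_l^k\ge0 .
$$
The last two conditions hold together with probability at least $1/2-1/8$. Gaussian tail bounds give
$$
\Pr(Z\ge\kappa t_r)\ge c\,(e^{-t_r^2/2}/t_r)^{\kappa^2}\ge cr^{-\kappa^2}.
$$

On this event, initially $Q\ge\iota^k/\kappa$, which dominates $\zeta^{k+2}$ throughout the first stage. Since $k$ is odd, (C1) shows inductively that $\tilde q$, $\tilde b$, every $\xi_l$ and $Q$ increase. The positive number $\nu_i\le\kappa\iota^{2-k}$ therefore falls at rate at least $c\iota^2$. So the first stage ends by time $Kd^{k/2}$.

The selected coordinate is positive, because $\chi Q>0$. Among the positive $\nu_l$, the smallest is $\nu_i$, both initially and later. Hence the axis is $i$. Sign changes give the events for the other labels, and the $4r$ events are disjoint. ∎

## D Alignment after escape

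**Proposition D.1.** *Outside an event of probability $K/R$, a free neuron is regular and has the following properties. If it escapes with axis $i$, then at every time $t\ge0$ after escape the signs of $q,b,x_i$ are unchanged, and*
$$
|x_l|\le\varepsilon_d\tau\quad(l\ne i),\qquad \min\{qC,\,qC_i\}\ge c\|\theta\|^2, \tag{D1}
$$
$$
ce^{ct}\le\|\theta\|\le Ke^{Kt},\qquad \tau/\|\theta\|\le e^{D-ct}. \tag{D2}
$$
*If (S) holds, there are constants $0<\lambda_+<2\lambda_-$ such that*
$$
\|\theta\|\ge e^{\lambda_-t-D},\qquad \|\theta\|\,\tau\le e^{\lambda_+t+D}. \tag{D3}
$$
*For a mixture link and $t\ge\sqrt d$, we have $|q|\ge\|\theta\|/2$ and, with the signs of the label,*
$$
\big\|\theta/\|w\|-(\pm u_i,\pm z_*)\big\|\le Kd^{-1/8}. \tag{D4}
$$

*Proof.* By symmetry, consider the label $(i,+,+)$. Steps 1–3 concern the trajectory from escape until it first leaves the convex cone
$$
\mathcal K=\{\omega:\ \tau\ge0,\ |x_l|\le\varepsilon_d\tau\text{ for }l\ne i\}.
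$$
Step 4 shows that it does not leave. Put
$$
\hat\theta=\frac\theta{\|\theta\|},\qquad \bar C=C(\hat\theta),\qquad \beta=\frac q{\|\theta\|},\qquad p_n=\frac{(x_i,\ \|w-x_iu_i\|,\ b)}{\|\theta\|}\in S^2 .
$$
Then $C_i(\hat\theta)=\mathcal C(p_n)$, and $\|w-x_iu_i\|\le2\tau$ in $\mathcal K$. Write $\nabla_S$ for a spherical gradient.

**Step 1: ascent.** The next direction $\hat\theta^+$ is the normalization of
$$
\hat\theta+\frac{\bar h\beta}{1+\bar h\beta\bar C}\,\nabla_SC .
$$
While $q$ and $\bar C$ are positive, Taylor's formula and (F1) give, for small $h$,
$$
\Delta\bar C\ge\tfrac14\bar h\beta\|\nabla_SC\|^2,
$$
and $q$ increases. So $q>0$ and $\bar C\ge c_0$ throughout, where $c_0$ is a constant from Lemma C.1(b).

Fix $c_1=c_0/2$ in the definition of $\Omega$. Since $|C_l|\le|x_l|$, we get $\mathcal C(p_n)\ge c_1$. By (B1), $|x_i|,|b|\ge c_1\|\theta\|$. Formula (B2) now shows that $C-a_iC_i$ and its first two derivatives at $\hat\theta$ are bounded by
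$$
Kr\varepsilon_d\le d^{-1/4}. \tag{D5}
$$
Consequently $p_n$ moves by at most $K\bar h$ per step. The signs persist and $p_n\in\Omega$. Moreover, $\mathcal C(p_n)$ decreases by at most $Kd^{-1/4}$ over any time interval.

Expanding one step gives
$$
\begin{gathered}
\Delta\beta=\bar h\bar C(1-\beta^2)+O(\bar h^2),\qquad \Delta\log\|\theta\|=\bar h\beta\bar C+O(\bar h^2),\\
\Delta\log\tau=\bar h\beta\,C_{bb}(\hat\theta)+O(\bar h^2).
\end{gathered}\tag{D6}
$$
The first relation gives $0\le1-\beta\le(1-c)e^{-c_0t}+Kh$. Thus $\beta\ge c$. For small $h$, it is within any prescribed constant of one after a bounded time. We obtain the second part of (D1), the first part of (D2), and
$$
\sum\bar h\|\nabla_SC\|^2\le K. \tag{D7}
$$

**Step 2: a stay near an unstable point is short.** Fix $p\in\mathcal B$. Let $\omega_p$ be the state with $q=1$, $(x_i,\tau,b)=p$ and all other coordinates zero. The matrix $\mathsf M=a_i\nabla^2(qC_i)(\omega_p)$ is the direct sum of a $4\times4$ block in $(q,x_i,\tau,b)$ and $a_i\mathcal C_{bb}(p)I_{r-1}$.

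The block has the eigenvalue $\lambda=a_i\mathcal C(p)$, with eigenvector $\omega_p$. By Lemma B.1(b), its top eigenvalue $\lambda^*$ exceeds $\lambda$. This is also the top eigenvalue of $\mathsf M$, since $a_i\mathcal C_{bb}(p)$ is a diagonal entry of the block. Let $\Pi$ be the projector onto its eigenspace, and let $\eta$ be the gap to the next distinct eigenvalue. Then $\eta\le\lambda^*-\lambda$, and $\eta$ is bounded below independently of $r$ and $d$.

At a state of $\mathcal K$, the Hessian of $qC_i$ has the same block form after a rotation by an angle at most $\sqrt r\,\varepsilon_d$. The bound (D5) also holds in $\mathcal K$ near the ray through $\omega_p$. By continuity there is a convex circular cone $\mathcal N_p$ about $\omega_p$, with aperture independent of $r$ and $d$, such that for large $d$
$$
\|\nabla^2H-\mathsf M\|\le\eta/8,\qquad \|\nabla H\|\le(\lambda+\eta/4)\|\omega\|\qquad\text{on }\mathcal N_p\cap\mathcal K .
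$$

*The delayed set is thin.* For $u\ge1$, let $\Sigma$ be the set of states with $e^{-u}\le\tau\le\|\omega\|\le e^u$ whose orbit stays in $\mathcal N_p\cap\mathcal K$ for time $\ell$. Take two points of $\Sigma$ whose difference $v$ is a top eigenvector of the block. By convexity, the difference of their orbits obeys $v^+=(I+\bar h\mathsf M+\bar hE)v$ with $\|E\|\le\eta/8$. If $\|(I-\Pi)v\|\le\|\Pi v\|$, then
$$
\|\Pi v^+\|\ge\big(1+\bar h(\lambda^*-\tfrac\eta4)\big)\|\Pi v\|,\qquad \|(I-\Pi)v^+\|\le\big(1+\bar h(\lambda^*-\tfrac{3\eta}4)\big)\|\Pi v\| .
$$
So this condition persists. The norms of the two orbits grow by a factor at most $1+\bar h(\lambda^*-3\eta/4)$ per step. The initial difference therefore has length at most $2e^{u-c\ell}$.

It follows that each section of $\Sigma$ at fixed $(x_l)_{l\ne i}$ has volume at most $16e^{4u-c\ell}$. In a dyadic range $\tau\in[\tau_0,2\tau_0]$, each of those $r-1$ coordinates lies in an interval shorter than $\tau_0$. There are $O(u)$ such ranges, so
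$$
\int_\Sigma\tau^{1-r}\,d\omega\le Ku\,e^{4u-c\ell}. \tag{D8}
$$

*The density is controlled.* The initial density on $\mathbb R^{r+3}$ is at most $d^{(r+3)/2}$. The update is injective by Lemma A.1. By Lemma C.1(b), the Jacobian determinant up to escape is at least $\exp(-KR^{8k+3})$.

After escape, $\nabla^2H$ is within $Kr\varepsilon_d$ of a bounded symmetric matrix with the eigenvalue $qC_{bb}$ repeated $r-1$ times. Since $r^2\varepsilon_d\le1$,
$$
\log\det(I+\bar h\nabla^2H)\ge(r-1)\,\Delta\log\tau-K\bar h .
$$

Put $S=R^{8k+4}$. Fix a step $n$ and an integer $u\ge S$. Consider the regular trajectories that escaped with our label at some time $t$ before step $n$, with $S+K_1t\le u$, and have stayed in $\mathcal K$ since. For a large constant $K_1$, they satisfy $e^{-u}\le\tau\le\|\omega\|\le e^u$ at step $n$. By change of variables, their contribution to the law of $\omega_n$ has density at most $e^u\tau^{1-r}$.

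By (D8), the probability of being such a trajectory and then staying in $\mathcal N_p\cap\mathcal K$ for time $K_2u$ is at most $e^{-u}$, for a large constant $K_2$. Take a union bound over $u\ge S$, the multiples $n$ of $\lceil1/\bar h\rceil$ in the horizon, the $4r$ labels, and the finitely many $p$ chosen in Step 3. The total is at most $KR^2d^{k/2}e^{-S}\le1/R$. Outside this event,
$$
\text{a stay in }\mathcal N_p\cap\mathcal K\text{ that begins at time }t\text{ lasts at most }K(S+t). \tag{D9}
$$

**Step 3: the total delay is short.** Around each $p\in\mathcal B$, choose a small open ball $O_p\subset S^2$ with these properties:

- If $p_n\in O_p$, $\omega\in\mathcal K$ and $\beta$ is close enough to one, then $\omega\in\mathcal N_p$ for large $d$.
- Its boundary misses $\mathcal P\cup\mathcal B$. This is possible by Lemma B.1(c).
- If $p$ is off the circle $\{\tau=0\}$, so is the closure of $O_p$.
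- If $p$ is on that circle, there are $\varrho>0$ and $0<\tau_1<1/2$ as follows. The ball has radius below $\varrho$, the point $p$ is farther than $2\varrho$ from $\mathcal P$, and
$$
\inf\{\mathcal C(p'):\ \varrho\le\|p'-p\|\le2\varrho,\ 0\le\tau(p')\le\tau_1\}>\sup_{O_p}\mathcal C. \tag{D10}
$$

The last property can be arranged because $p$ is a strict local minimum along the circle. Keep finitely many of these balls that cover $\mathcal B$.

Fix a small constant $\epsilon_1$, below every $\varrho$. A *peak step* is one where $p_n$ is within $\epsilon_1$ of $\mathcal P$ and $\beta\ge1-\epsilon_1$. Let $I(t)$ be the time spent in all other steps between escape and $t$. On the compact set $\mathcal P$ we have $\mathcal C-\mathcal C_{bb}\ge c$. So (D6) gives
$$
\log(\tau/\|\theta\|)\le K\,I(t)-ct. \tag{D11}
$$

Call a step *steep* if $\|\nabla_S\mathcal C(p_n)\|\ge\epsilon_2$. By compactness, we can choose $\epsilon_1$ and then $\epsilon_2$ so that two things hold. Every step within $\epsilon_1$ of the boundary of a ball is steep. Every step that is not steep lies in a ball or within $\epsilon_1$ of $\mathcal P$. By (D5) and (D7), steep steps take total time at most $K$.

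A *visit* is a maximal run of steps in one ball that contains a non-steep step. Leaving that ball requires distance at least $\epsilon_1/2$ to be covered in steep steps, which takes time at least $c$. So there are at most $K$ visits. Also, $I(t)$ is at most $K$ plus the lengths of the visits begun before $t$.

We claim that
$$
p_n\in O_p\text{ at time }t\quad\Longrightarrow\quad t\le K(1+I(t)). \tag{D12}
$$
If $p$ is off the circle, then $\tau/\|\theta\|\ge c$, and (D11) applies.

Otherwise let $t'\le t$ be the last time at which the middle coordinate of the path $p_n$ exceeds $\tau_1$. It exists by Lemma C.1(b), and (D11) gives $t'\le K(1+I(t))$. Since $\mathcal C(p_n)$ is nondecreasing up to $Kd^{-1/4}$, the path has never been in the set on the left of (D10). Its steps are shorter than $\varrho$. So it stayed within $\varrho$ of $p$ throughout $(t',t]$, and none of those steps is a peak step. Hence $t-t'\le I(t)+\bar h$, which proves (D12).

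Order the visits by their starting times $t_j$, and let $\ell_j$ be their lengths. By (D12) and (D9),
$$
t_j\le K\Big(1+\sum_{j'<j}\ell_{j'}\Big),\qquad \ell_j\le K(S+t_j).
$$
The bounded time needed for $\beta$ to approach one is absorbed in $K$. As the number of visits is bounded, induction gives
$$
I(t)\le KS=o(D),
$$
because $D=R^{10k}$. Now (D11) gives the second part of (D2).

**Step 4: the other coordinates stay small.** By (B3), for $l\ne i$,
$$
|\Delta\xi_l|\le K\bar h\,\xi_l^2\,\tau/\|\theta\|\le K\bar h\,\varepsilon_d^2\min\{1,e^{D-ct}\}.
$$
The sum is at most $K\varepsilon_d^2D=o(\varepsilon_d)$, including a possible step out of $\mathcal K$. At escape $|\xi_l|\le\varepsilon_d/2$, so the trajectory never leaves $\mathcal K$. This proves (D1) and (D2) on the whole horizon.

**Step 5: rates.** On a peak step, (D6) shows that $\log\|\theta\|$ and $\log\tau$ change at rates $a_i\lambda_\parallel(z)$ and $a_i\lambda_\perp(z)$, for a peak $z$ coming from $\mathcal P$. The errors can be made smaller than any given constant by the choice of $\epsilon_1$, $h$ and $R$. By (S) and compactness,
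$$
\max\Big\{0,\ \max_{\mathcal P}(\lambda_\parallel+\lambda_\perp)\Big\}<\frac2\kappa\min_{\mathcal P}\lambda_\parallel .
$$
Choose $\lambda_+<2\lambda_-$ strictly between these two numbers. The other steps contribute $o(D)$, which proves (D3).

For a mixture link, $\mathcal P$ is the single point $p_*$ with bias ratio $z_*$. It is therefore the unique maximizer of $\mathcal C$ on $\Omega$. The spherical Hessian there has eigenvalues $\lambda_\perp-\lambda_\parallel$ and $(1+z_*^2)\lambda_\perp-\lambda_\parallel$. Both are negative, by the proof of Lemma 3.1.

By (D7), some peak step before time $\sqrt d$ has $\|\nabla_S\mathcal C(p_n)\|\le Kd^{-1/4}$. At that step $\|p_n-p_*\|\le Kd^{-1/4}$. From then on, $\mathcal C(p_n)\ge\mathcal C(p_*)-Kd^{-1/4}$, and so $\|p_n-p_*\|\le Kd^{-1/8}$. This gives (D4). The bound $\beta\ge1/2$ follows from Step 1. ∎

## E Proof of the main theorem

Consider the event on which:

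- all $m$ free neurons satisfy Proposition D.1;
- each of the $4r$ events of Lemma C.1(c) occurs for some neuron;
- $P_0$ exists and $A_{{\rm mean},0}\le d^{-1/2}$.

The failure probabilities are at most $Km/R$, $4r\exp(-cmr^{-\kappa^2})$ and $r/\sqrt d$, the last by (F2). Under (1), each is at most $\delta/4$.

By (B3), every free neuron has $\tau\ge\frac12e^{-KhN_c}$. A large constant in (1) thus ensures that the error $s$ in Lemma A.1 is below $\varepsilon_d\tau$. The estimates (D1)–(D4) therefore hold for the trained neurons, up to constant factors. Labels and escape times continue to refer to the free copies.

**Loss plateau.** Lemma A.1 gives $|L_n-1|\le2\|f_n\|_2+\|f_n\|_2^2\le s$.

**From neurons to the AGOP.** Fix $N\le n\le N_c$. Call a neuron *mature* if it escaped at least time $\sqrt d$ earlier. By (D2), a mature neuron with axis $i$ has
$$
\|w-x_iu_i\|\le e^{-c\sqrt d}\|\theta\|, \tag{E1}
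$$
and every other neuron has $\|\omega\|\le e^{K\sqrt d}$. Each label has a mature neuron with $\|\theta\|\ge e^{cT_n}$.

Let $\mathcal M_i$ be the set of mature neurons with axis $i$. Write $\sigma_j'=\sigma'(w_j^TX+b_j)$, and put
$$
V_i=\sum_{j\in\mathcal M_i}\|\theta_j\|^2,\qquad V=\min_iV_i,\qquad \mathsf F_i=\sum_{j\in\mathcal M_i}q_jx_{j,i}\,\sigma_j' .
$$
The vector $(m/s^2)\nabla f_n$ differs pointwise from $\sum_i\mathsf F_iu_i$ by at most
$$
\Xi=K\sum_{j\text{ mature}}\|\theta_j\|\tau_j+me^{K\sqrt d}.
$$

If $g=\sum_l\hat g_lh_l$, let $\tilde g=\sum_l\hat g_lh_{l-1}/\sqrt l$. This function is centered and has norm at most one. Gaussian integration by parts gives $x_{j,i}\,\mathbb E[\tilde g(u_i^TX)\sigma_j']=C_i(\theta_j)$. Its Hermite expansion gives $|\mathbb E[\tilde g(u_l^TX)\sigma_j']|\le|x_{j,l}|/\|w_j\|$.

By (D1) and (E1), the matrix
$$
\mathsf T_{li}=\mathbb E[\tilde g(u_l^TX)\,\mathsf F_i]/V_i
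$$
has diagonal entries at least $c$ and off-diagonal entries at most $Ke^{-c\sqrt d}$ in modulus. Its least singular value is thus at least $c/2$. The test functions $\tilde g(u_l^TX)$ are orthogonal. So, for a unit vector $v\in\mathbb R^r$, Bessel's inequality gives
$$
\Big\|\sum_iv_i\mathsf F_i\Big\|_2\ge\big\|\mathsf T\,(V_iv_i)_i\big\|\ge cV .
$$

Let $\widehat{\mathsf G}=(m/s^2)^2\mathsf G_n$ and $P_\perp=I-UU^T$. If $\Xi/V$ is small, the min-max principle gives
$$
\lambda_r(\widehat{\mathsf G})\ge cV^2,\qquad \lambda_{r+1}(\widehat{\mathsf G})\le\operatorname{tr}(P_\perp\widehat{\mathsf G})\le\Xi^2 .
$$
Hence $P_n$ exists and $P_n\preceq\widehat{\mathsf G}/\lambda_r(\widehat{\mathsf G})$. It follows that
$$
1-A_{\min,n}\le\operatorname{tr}(I-U^TP_nU)=\operatorname{tr}(P_\perp P_n)\le K\,\Xi^2/V^2 .
$$
For part 2, it remains to prove $\Xi/V\le\exp(-cd^{k/2})$.

**Case (a).** Under (S), the bounds (D3) give
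$$
V\ge c\exp\!\big(2\lambda_-(T_n-K_0d^{k/2})-2D\big),\qquad \Xi\le Kme^{\lambda_+T_n+D}+me^{K\sqrt d}.
$$
Since $\lambda_+<2\lambda_-$ and $T_n$ is at least a large multiple of $d^{k/2}$, the required bound follows.

For any link, (D2) gives a constant $0<c_2<1$ such that mature neurons satisfy
$$
\|\theta\|\tau\le Ke^D\|\theta\|^{2-c_2}. \tag{E2}
$$
If $r=1$, then $\Xi\le Kme^DV^{1-c_2/2}+me^{K\sqrt d}$ and $V\ge e^{cT_n}$, which again suffices.

**Case (b).** Let $\pi(u)$ be the probability that a free neuron is regular and has $\log\|\theta_N\|\ge uT_N$. This does not depend on $m$ or $s$. By Lemma C.1(c) and Proposition D.1, there are constants $0<\upsilon_0<\upsilon_*$ with $\pi(\upsilon_0)\ge c$ and $\pi(\upsilon_*)\le K/R$.

Put $\upsilon_j=\upsilon_0(1+c_2/2)^j$, up to the first index with $\upsilon_j\ge\upsilon_*$. The number of indices is a constant. Define
$$
\mathcal W=\bigcup_j\big\{m:\ \delta/8<m\,\pi(\upsilon_j)<r\log(8r/\delta)\big\}.
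$$
By (1), $m\pi(\upsilon_j)$ is at least $r\log(8r/\delta)$ at the first index and at most $\delta/8$ at the last. So if $m\notin\mathcal W$, some $j$ satisfies
$$
m\pi(\upsilon_j)\ge r\log(8r/\delta),\qquad m\pi(\upsilon_{j+1})\le\delta/8 .
$$

A neuron counted by $\pi(\upsilon_j)$ has escaped. Since $\kappa=1$, its axis is uniform by symmetry. Outside a further event of probability $\delta/4$, every axis therefore has a free neuron with $\log\|\theta_N\|\ge\upsilon_jT_N$, and no free neuron reaches $\upsilon_{j+1}T_N$. Those large neurons are mature.

Then $V\ge ce^{2\upsilon_jT_N}$. Since $(2-c_2)(1+c_2/2)=2-c_2^2/2$, the bound (E2) gives
$$
\Xi\le Km\exp\!\big(D+(2-c_2^2/2)\upsilon_jT_N\big)+me^{K\sqrt d}.
$$
This completes part 2.

**Refit.** Suppose all free neurons have $\zeta\le\varepsilon_d$, as they do initially. Then (C1) and Lemma A.1 give $|\langle y,\phi_{j,n}\rangle|\le K\varepsilon_d^4$. Expanding the square and using the $\ell^1$ budget yields
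$$
\mathcal R(n)\ge1-K\sqrt r\,\varepsilon_d^4\ge1-1/d. \tag{E3}
$$

Now let $N\le n\le N_c$. For each $i$, take mature neurons with the labels $(i,\pm,+)$. Let $\phi_i^\pm$ be their normalized features with the off-axis weights deleted. These are functions of $u_i^TX$ with norm at most one. By (D1) and (E1), $\pm\langle g(u_i^TX),\phi_i^\pm\rangle\ge c$. By Jensen's inequality, $\mathbb E\phi_i^\pm\ge b/\|\theta\|\ge c$.

The functions
$$
\Psi_i=(\mathbb E\phi_i^-)\,\phi_i^+-(\mathbb E\phi_i^+)\,\phi_i^-
$$
are therefore independent and centered. They satisfy $\|\Psi_i\|_2\le2$ and $\langle g(u_i^TX),\Psi_i\rangle\ge c_3$, for a constant $0<c_3\le1$. The readout $\frac{c_3}{4\|a\|}\sum_ia_i\Psi_i$ has risk at most $1-c_3^2/4$ and respects both budgets. Restoring the off-axis weights changes the risk by $o(1)$, by (E1).

For a mixture link, apply (F3) with (D4). Since $\sqrt r\,d^{-1/8}=o(1)$, we get $\mathcal R(n)\le3/5+o(1)$. With (E3), this proves part 3.

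**Release.** At $N_c$, the mature neurons carry all but an exponentially small fraction of $\mathcal E_{N_c}$. By (D1), each has $qC_y\ge c\|\omega\|^2/\sqrt r$. Every neuron has $|qC_y|\le\|\omega\|^2/2$. So (F4) applies with $M=N_c$ and $\varsigma=c/\sqrt r$; its balance and scale conditions follow from Lemma A.1 and (1). Take $G=\varsigma^2/2$. Since $L_n\ge1-s\ge1-G$ on the plateau, part 4 follows.

For a mixture link with $\kappa=1$, Proposition D.1 gives, for each mature neuron,
$$
\frac{qC_y}{\|\omega\|^2}\ge\Big(\frac25-o(1)\Big)\frac{\lambda_\parallel(z_*)}{\sqrt r}=\Big(\frac45-o(1)\Big)K_* .
$$
As $K_*\le1/2$, we may take $\varsigma=K_*/3$, which gives $G=K_*^2/18$. This proves Theorem 4.1. ∎

## F Lower bounds on time and width

We prove Proposition 4.2. With probability at least $1-\delta/2$, all free neurons satisfy Proposition D.1. The trained neurons are then within $s\le\varepsilon_d\tau$ of them, as in Appendix E.

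**Time.** Chi-square tail bounds show that, outside a further event of probability $\delta/2$, all neurons start with
$$
\zeta\le\zeta_*:=K\sqrt{(r+\log(m/\delta))/d}.
$$
By (C1), $|\Delta\zeta|\le K\bar h\zeta^{k+1}$. Hence $\zeta\le2\zeta_*\le\varepsilon_d$ up to time $c\zeta_*^{-k}$, and (E3) proves (a).

**Width.** The assumption $r\le m\le\frac12r\log r$ forces $r\ge8$. By symmetry, a free neuron is regular with a given axis with some probability $\pi_0\le1/r$. The number of unused axes has mean
$$
r(1-\pi_0)^m\ge re^{-m/(r-1)}\ge r^{1/4}.
$$
Its variance is at most its mean, because $(1-2\pi_0)^m\le(1-\pi_0)^{2m}$. By Chebyshev's inequality, some axis $i$ is unused with probability at least $1-r^{-1/4}$.

Let $\tau_j$ refer to the free copy of neuron $j$. For an unused axis, Lemma C.1(a) and (D1) give $|u_i^Tw_j|\le2\varepsilon_d\tau_j$ for every trained neuron and every $n\le N_c$.

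By (B3), the vectors $P_\perp w_j/\tau_j$ stay within $\varepsilon_d$ of their initial values. Those are independent uniform unit vectors in dimension $d-r$. The expected squared Frobenius distance of their Gram matrix from the identity is at most $m^2/(d-r)$. So their least singular value is at least $1/2$, except with probability $Km^2/d\le\delta/2$.

Consequently, every $v=\sum_jt_jw_j$ satisfies
$$
|u_i^Tv|\le2\varepsilon_d\sqrt m\,\|(t_j\tau_j)_j\|\le6\varepsilon_d\sqrt m\,\|v\| .
$$
When $P_n$ exists, its range lies in the span of the $w_j$. Therefore
$$
A_{\min,n}\le u_i^TP_nu_i\le36m\varepsilon_d^2\le d^{-1/2},
$$
which proves (b). ∎
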